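# Heavy-tailed spike-time errors in wide leaky-integrate-fire networks with noisy currents: the exponent 7/6

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent strong error bounds for time-driven simulation of leaky integrate-and-fire (LIF) networks hold on the event that all exact and numerical spike counts agree. We ask how small the step $h$ must be for this event to be typical, and whether depth matters. We consider feedforward networks of fixed depth $L$ and large width $n$ on a fixed time interval. The currents are of Ornstein–Uhlenbeck type, the weights are independent centered Gaussians with variance of order $1/n$, and the initial voltages are uniformly distributed.

Let $h=n^{-\beta}$. If $\beta>(7-4^{1-L})/6$, Euler–Maruyama reproduces every spike count with probability tending to one. Below this threshold, every method that observes the noise only on the grid fails with probability tending to one. The thresholds $1,\ 9/8,\ 37/32,\dots$ increase with depth to $7/6$. The cause is a power-law tail of the spike-time error, whose index is the persistence exponent $1/4$ of integrated Brownian motion. For $0<\beta<3/2$ we also determine the exponent of the error in every layer. The required bounds on densities and firing rates are proved, not assumed.

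## 1 Introduction

### 1.1 Motivation: when do spike counts match?

Dou, Chen, Lin and Xiao [1] analyze the Euler–Maruyama (EM) scheme for LIF networks in which noise enters the synaptic current. They bound the strong error on the event $\mathcal G^{\rm match}$ that every neuron has the correct spike count at the horizon. Their experiments use layers of equal width $n$ and balanced weights of size $n^{-1/2}$. This raises a question that bounds for a fixed network do not address:

> How small must $h$ be, in terms of width and depth, for $\mathcal G^{\rm match}$ to be typical?

A natural guess is $h\ll 1/n$ at every fixed depth. The subthreshold error is of order $h$, so each neuron should gain or lose a spike with probability of order $h$. This guess is correct only for one layer.

Here is the heuristic behind the correct answer. Near threshold the voltage behaves like integrated Brownian motion, whose running maximum has about $x^{-1/4}$ flat stretches longer than $x$. A voltage perturbation of size $r$ therefore moves a spike by more than $x$ with probability about $rx^{-1/4}$. When $nr<1$, the largest such displacement among $n$ neurons is about $(nr)^4$. It reaches every neuron of the next layer through a weight of size $n^{-1/2}$. The next layer thus sees a perturbation

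$$r'\approx n^{-1/2}(nr)^4,$$

and $r'>r$ exactly when $r>n^{-7/6}$. A few delayed spikes can amplify the error from layer to layer before any count is wrong. This paper makes that argument rigorous.

### 1.2 Related work

**Time-driven simulation.** The closest work is [1]. Under density, rate and tail hypotheses, it obtains a matched mean-square error of order $h(1+|\log h|)^L$ and a mismatch probability of order $\sqrt{h|\log h|}$ per neuron. The constants depend on the network, and no lower bounds are given. Practical accounts of grid errors and spike-time interpolation include [2, 3]. Sensitivity to discretization near threshold is discussed in [4].

**Perturbations of random networks.** A layer of threshold units with centered random weights turns a small discrepancy into roughly its square root; see [5, 6] and, for rigorous results on deep networks, [7]. The coarse-step regime below is of this kind. In recurrent pulse-coupled networks, the size of the smallest decorrelating perturbation has been studied under the name of flux tubes [8, 9]. We know of no earlier derivation of the fourth-power amplification or of the thresholds it produces.

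**Persistence of integrated Brownian motion.** The exponent $1/4$ goes back to McKean, Goldman, Sinai, and Isozaki and Watanabe; see the survey [10]. Its role in the record structure of the process appears in [11, 12]. We use the method of Aurzada and Dereich [13] to change barriers by Cameron–Martin shifts.

**Comparison and coupling.** Order preservation for integrate-and-fire neurons is classical [14] and is also used in [1]. Our lower bounds start from resampling the Brownian bridges between grid points, as in the coupling-of-noise method of Müller-Gronbach and Yaroslavtseva [15].

### 1.3 Contributions and interpretation

All results concern the model of Section 2: Gaussian weights, uniform initial voltages, and fixed depth and horizon.

1. **A power-law tail for spike-time errors.** For $0<a<2/3$, the first spike of a first-layer neuron is displaced by more than $h^a$ with probability $h^{1-a/4+o(1)}$. This contrasts with the Gaussian tail postulated in the mismatch estimate of [1].

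2. **An exact recursion across layers.** For $h=n^{-\beta}$ with $0<\beta<3/2$, the error exponent in layer $\ell$ is the $\ell$th iterate of an explicit map with three linear pieces.

3. **A depth-dependent matching threshold.** The probability of $\mathcal G^{\rm match}$ passes from zero to one at $\beta=(7-4^{1-L})/6$.

4. **Optimality of Euler–Maruyama.** No method based on the same Brownian increments improves these exponents.

### 1.4 Notation

| Symbol | Meaning |
|---|---|
| $L,\ n,\ T,\ h$ | Depth, width, horizon, time step |
| $s^k,\ \hat s^k,\ \varepsilon^k$ | Exact spike time, numerical spike time, spike-time error |
| $\mathcal D_\ell$ | Root-mean-square spike-train error in layer $\ell$ |
| $Y,\ J=Y'$ | Gaussian process whose first passages are the spikes, and its velocity |
| $\lambda_k$ | Level of $Y$ at which spike $k$ occurs |
| $\Lambda,\ K,\ u$ | $\log n,\ \ \Lambda^{2/3},\ \ \Lambda^{-100}$ |
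| $y_0,\ x_0$ | $\Lambda^{12}/n,\ \ \Lambda^{20}/n$ |

We write $\|\cdot\|$ for the supremum norm on $[0,T]$. Constants $c,C>0$ do not depend on $n$ or $h$, and $n$ is always large. An event holds *with high probability* (whp) if its probability tends to one. It is *negligible* if its probability is $O(n^{-A})$ for every $A$.

### 1.5 Organization

Section 2 states the model and the results. Section 3 represents spikes as first passages. Sections 4 and 5 prove the upper and lower bounds, and Section 6 discusses their scope. The appendix proves a regularity property of population activity.

## 2 Feedforward current-based LIF network and EM scheme

### 2.1 Architecture and continuous-time dynamics

We choose units in which the membrane time constant is $1$, the reset is $0$ and the threshold is $1$. Fix $L\ge1$, positive constants $T,\gamma,\sigma,w$, and Lipschitz drives $b_\ell(t)$. For $1\le\ell\le L$ and $1\le j\le n$,

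$$dv_{\ell,j}=(I_{\ell,j}-v_{\ell,j})\,dt,\qquad dI_{\ell,j}=-\gamma(I_{\ell,j}-b_\ell)\,dt+\sigma\,dB_{\ell,j}+\sum_{i=1}^nW^{\ell-1,\ell}_{ji}\,dN_{\ell-1,i}.$$

When $v_{\ell,j}$ reaches $1$, the neuron spikes and its voltage is set to $0$. The spike count is $N_{\ell,j}(t)$, and $N_{0,i}\equiv0$.

The weights are $\mathcal N(0,w^2/n)$, and the $B_{\ell,j}$ are standard Brownian motions. Each initial gap $1-v_{\ell,j}(0)$ is uniform on a fixed interval $[\lambda_{\min},\lambda_{\max}]$, where $0<\lambda_{\min}<\lambda_{\max}$. All of these are independent. The initial currents are constants depending only on $\ell$.

### 2.2 Euler–Maruyama and general grid methods

Let $t_m=mh$, with $T/h$ an integer. Suppressing the neuron index, the EM scheme starts from the exact initial data and sets

$$v^h_{m+1}=(1-h)v^h_m+hI^h_m,$$

$$I^h_{m+1}=I^h_m-\gamma h\,(I^h_m-b(t_m))+\sigma\,(B(t_{m+1})-B(t_m))+\sum_iW_i\,(N^h_i(t_{m+1})-N^h_i(t_m)).$$

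If $v^h_{m+1}\ge1$, a spike is recorded at $t_{m+1}$ and $v^h_{m+1}$ is replaced by $0$. Delivering spikes one step later would not affect any estimate below.

A *grid method* is any measurable rule that produces spike counts $\hat N_{\ell,j}(t)$, $t\le T$, from the weights, the initial data, the values $B_{\ell,j}(t_m)$, and independent auxiliary randomness. Its spikes need not lie on the grid. EM is the grid method $\hat N=N^h$.

### 2.3 Spike-time error

Let $s^k_{\ell,j}$ and $\hat s^k_{\ell,j}$ be the $k$th exact and numerical spike times, with value $\infty$ if there is no such spike in $[0,T]$. Define

$$\varepsilon^k_{\ell,j}=\hat s^k_{\ell,j}\wedge T-s^k_{\ell,j}\wedge T,\qquad D_{\ell,j}=\sum_k|\varepsilon^k_{\ell,j}|=\int_0^T|\hat N_{\ell,j}-N_{\ell,j}|\,dt,$$

$$\mathcal D_\ell=\Big(\frac1n\sum_jD_{\ell,j}^2\Big)^{1/2},\qquad \mathcal G^{\rm match}=\bigcap_{\ell,j}\{\hat N_{\ell,j}(T)=N_{\ell,j}(T)\}.$$

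These errors are defined on all trajectories, matched or not.

### 2.4 Main results

**Theorem 2.1 (Tail of the spike-time error).** *Fix $0<a<2/3$. As $h\to0$, the EM scheme satisfies*

$$\mathbb P\big(|\varepsilon^1_{1,1}|>h^a\big)=h^{1-a/4+o(1)}.$$

*The lower bound holds for every grid method.*

Given $\beta>0$, put $\beta_0=\beta$ and $\beta_\ell=F(\beta_{\ell-1})$, where

$$F(\alpha)=\begin{cases}\alpha/2,&0<\alpha\le1,\\ 4\alpha-7/2,&1\le\alpha\le7/6,\\ \alpha,&\alpha\ge7/6.\end{cases}$$

**Theorem 2.2 (Error exponent in every layer).** *Let $n\to\infty$ and $h=n^{-\beta+o(1)}$, with $0<\beta<3/2$. For every $1\le\ell\le L$ and $\theta>0$, the EM scheme satisfies*

$$n^{-\beta_\ell-\theta}\le\mathcal D_\ell\le n^{-\beta_\ell+\theta}\qquad\text{whp}.$$

*The lower bound holds for every grid method.*

**Theorem 2.3 (Matching threshold).** *Let $n\to\infty$ and $h=n^{-\beta+o(1)}$, with $\beta>0$. Put $\beta_L^*=(7-4^{1-L})/6$.*

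1. *If $\beta>\beta^*_L$, then $\mathbb P(\mathcal G^{\rm match})\to1$ for the EM scheme.*
2. *If $\beta<\beta_L^*$, then $\beta_{L-1}<1$ and $\mathbb P(\mathcal G^{\rm match})\to0$ for every grid method. For each $\theta>0$, whp at least $n^{1-\beta_{L-1}-\theta}$ neurons of layer $L$ have the wrong count at time $T$. For EM, whp at most $n^{1-\beta_{L-1}+\theta}$ do.*

## 3 Spike times as first passages of one Gaussian process

Conditionally on the preceding layers, the neurons of a layer are independent and identically distributed. We therefore study one neuron with deterministic presynaptic counts $N_1,\dots,N_n$. Its randomness consists of its weights $W_i=wn^{-1/2}\xi_i$, its Brownian motion $B$, and its initial gap $\lambda_1=1-v(0)$.

### 3.1 Removing the reset

Put

$$M(t)=\sigma B(t)+wn^{-1/2}\sum_i\xi_iN_i(t),\qquad J(t)=e^t(I(t)-1),\qquad Y(t)=\int_0^tJ(q)\,dq.$$

These Gaussian processes determine one another and are independent of $\lambda_1$. The current equals $M(t)-\gamma\int_0^te^{-\gamma(t-q)}M(q)\,dq$ plus a deterministic Lipschitz function. Hence

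$$\|J\|\le C(1+\|M\|),\qquad |J(s)-J(t)-e^t(M(s)-M(t))|\le C(1+\|M\|)\,|s-t|.\tag{3.1}$$

Also, with $Y_0$ deterministic,

$$Y(t)=Y_0(t)+\int_0^TG(t,q)\,dM(q),\qquad G(t,q)=\mathbf 1_{\{q\le t\}}\int_q^te^{p-\gamma(p-q)}\,dp.\tag{3.2}$$

For $\lambda>0$ define

$$\tau(\lambda)=\inf\{t\le T:Y(t)\ge\lambda\},\qquad f(\lambda)=\lambda+e^{\tau(\lambda)\wedge T},$$

with $\inf\emptyset=\infty$.

**Lemma 3.1 (Level recursion).** *The spike times are $s^k=\tau(\lambda_k)$, where $\lambda_{k+1}=f(\lambda_k)$. In particular, $s^1\ge\lambda_1/\|J\|$ and spikes are at least $1/\|J\|$ apart. Given $Y$, every $\lambda_k$ has a density bounded by $C$.*

*Proof.* Between spikes, $e^t(v-1)$ has derivative $J$. A reset at time $s$ lowers it by $e^s$. Thus $e^t(v(t)-1)=Y(t)-\lambda_k$ between spikes $k-1$ and $k$, and $Y<\lambda_k$ at earlier times. This proves the recursion.

The function $f(\lambda)-\lambda$ is at least $1$, which gives the spacing. It is also nondecreasing, so the increasing map $\lambda_1\mapsto\lambda_k$ does not decrease distances. This gives the density bound. ∎

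### 3.2 Gaussian tools

We use the following known facts.

**(G1) Persistence** [10, (3.2)]. For a standard Brownian motion $Z$, the probability that $\int_0^sZ\ge-1$ for all $s\le t$ is asymptotic to $ct^{-1/4}$ as $t\to\infty$.

**(G2) Shifts** [13, Proposition 3.1]. If a set has Gaussian measure $p$, its translate by a Cameron–Martin vector of norm $z$ has measure at least $p\exp(-z\sqrt{2\log(1/p)}-z^2/2)$. Apply this in both directions: if $p\ge n^{-C}$ and $z^2=o(\Lambda)$, translation changes $p$ by a factor $n^{o(1)}$.

**(G3) Coordinates.** Suppose a unit Cameron–Martin direction of the noise adds the function $\phi$ to $Y$. Then $Y=Y^\perp+\zeta\phi$, where $\zeta$ is standard normal and independent of $Y^\perp$. The same holds jointly for several processes that are affine in the noise.

Let $\chi$ be Lipschitz with $\chi(0)=0$. Shifting $B$ by the function with derivative $\sigma^{-1}e^{-t}(\chi'+(\gamma-1)\chi)$ adds $\chi$ to $J$. Thus

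$$\text{adding }\chi\text{ to }J\text{ is a shift of norm at most }C\|\chi'\|_{L^2}.\tag{3.3}$$

**Lemma 3.2 (Persistence with a curved barrier).** *Uniformly for $x\in[1/n,1]$ and bounded $A\in\mathbb R$,*

$$\mathbb P\Big(\int_0^sZ\ge-x^{3/2}+A\Lambda^{-1}s^{3/2}\ \text{ for all }s\le u\Big)=n^{o(1)}x^{1/4}.$$

*Proof.* For $A=0$ this follows from (G1), scaling, and $u=n^{o(1)}$. In general, let $g(s)=\int_0^s(\sqrt q-\sqrt x)_+\,dq$, so that $s^{3/2}\le3g(s)+Cx^{3/2}$. The barrier lies between

$$-2x^{3/2}-3|A|\Lambda^{-1}g(s)\qquad\text{and}\qquad-\tfrac12x^{3/2}+3|A|\Lambda^{-1}g(s).$$

The terms containing $g$ are removed by shifts of $Z$ with squared norm at most $C\Lambda^{-2}\log(1/x)=o(1)$. Apply (G2). ∎

### 3.3 Regular inputs

At scales well above $1/n$, the synaptic input is as rough as the Brownian noise. To use (G1), we need its variance to accumulate at a locally constant rate. Let $\nu=n^{-1}\sum_idN_i$.

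**Definition 3.3.** The input is *regular*, with constant $C_0$, if:

- **(R1)** $n^{-1}\sum_iN_i(T)^2\le C_0$, and the spikes of each $N_i$ are at least $1/K$ apart.
- **(R2)** For each $t\in[0,T]$ there is $\bar\nu_t\in[0,C_0]$ such that every interval $Q\subset[t-u,t+u]\cap[0,T]$ satisfies $\big|\nu(Q)-\bar\nu_t|Q|\big|\le\Lambda^{-8}|Q|+y_0$.

**Proposition 3.4 (Regularity propagates).** *If the input to a layer is regular, then whp its exact output is regular, with a constant independent of $n$.*

The proof is in the appendix. The empty input to layer 1 is regular, so whp every layer has regular input and output. All single-neuron statements below assume a regular input. Their constants and $o(1)$ terms are uniform over inputs with a given $C_0$ and over the stated parameter ranges.

**Lemma 3.5 (Size and continuity).** *For $Q=(s,s']$ put $V(Q)=|Q|+n^{-1}\sum_iN_i(Q)^2$. Then $V(Q)\le C\min\{1,K(|Q|+y_0)\}$, and*

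$$\mathbb P\Big(\sup_{q\in Q}|M(q)-M(s)|>zV(Q)^{1/2}\Big)\le Ce^{-cz^2}.\tag{3.4}$$

*Moreover, the following event has negligible complement:*

$$\mathcal E=\Big\{\|M\|+\|J\|\le K,\quad |J(s)-J(t)|\le\Lambda^2\sqrt{|s-t|+y_0}\ \text{ for all }s,t\Big\}.$$

*Proof.* By (R2), $\nu(Q)\le C(|Q|+y_0)$. By (R1), $N_i(Q)\le CK$. These bounds and (R1) give the bound on $V$.

Write $N_i(q)-N_i(s)$ as the average of $N_i(Q)\mathbf 1_{\{\vartheta_i\le q\}}$ over the spikes $\vartheta_i$ of $N_i$ in $Q$. For a fixed choice of the $\vartheta_i$, the sum $\sum_i\xi_iN_i(Q)\mathbf 1_{\{\vartheta_i\le q\}}$ is a martingale in $q$. The inequalities of Jensen and Doob therefore bound the mean of the supremum in (3.4) by $CV(Q)^{1/2}$. Gaussian concentration gives (3.4).

For the last claim, apply (3.4) on $(0,T]$ with $z=cK$, noting that $K^2\gg\Lambda$. Apply it also with $z=\Lambda$ to all intervals with endpoints in $y_0\mathbb Z\cup\{T\}$. Then use (3.1). ∎

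The proof of (3.4) still applies if some presynaptic terms, or some time intervals of $B$, are deleted from both $M$ and $V$.

**Lemma 3.6 (Local Brownian approximation).** *Let $t\in[u,T]$. There are a constant $\varsigma\in[c,C]$ and a two-sided standard Brownian motion $Z$ such that, outside a negligible event,*

$$|J(t+s)-J(t)-\varsigma Z(s)|\le\Lambda^{-2}\sqrt{|s|+x_0}\qquad(|s|\le u,\ t+s\le T).$$

*The process $Z$ depends only on the increments of $M$ in $(t-u,t+u]$ and on independent auxiliary randomness.*

*Proof.* Each presynaptic neuron fires at most once in the window. So $M$ has independent centered Gaussian increments there, with variances $\sigma^2|Q|+w^2\nu(Q)$. We may therefore write $M(t+s)-M(t)=Z_0(A(s))$, where $Z_0$ is a two-sided Brownian motion and $A(s)$ is the signed variance. With $\varsigma_0^2=\sigma^2+w^2\bar\nu_t$, condition (R2) gives

$$|A(s)-\varsigma_0^2s|\le w^2\Lambda^{-8}(|s|+x_0).$$

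Outside a negligible event, $|Z_0(p)-Z_0(q)|\le\Lambda\sqrt{|p-q|+1/n}$ on $[-1,1]$. Set $Z(s)=Z_0(\varsigma_0^2s)/\varsigma_0$ and $\varsigma=e^t\varsigma_0$. By (3.1), the total error on $\mathcal E$ is at most $C\Lambda^{-3}\sqrt{|s|+x_0}+CK|s|$. This is small enough because $|s|\le u$. ∎

## 4 Strong error via spike-time brackets

We enclose the numerical spike train between two exact spike trains with different initial voltages. The main step is a tail bound for the width of this bracket.

### 4.1 Slow passages near the running maximum

Call a time $t$ *$x$-critical* if

$$|J(t)|\le\Lambda^3\sqrt x\qquad\text{and}\qquad Y(t)\ge\max_{[0,t]}Y-\Lambda^3x^{3/2}.$$

**Lemma 4.1.** *For $x\in[x_0,T]$ and $t\in[2u,T]$, the time $t$ is $x$-critical with probability at most $n^{o(1)}x^{3/4}$.*

*Proof.* We may assume $\Lambda^8x\le1$, since otherwise the claim is trivial. At a critical time,

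$$\int_0^s\big(J(t-q)-J(t)\big)\,dq\ge-\Lambda^3\sqrt x\,(x+s)\qquad(s\le u).$$

Use Lemma 3.6 and the inequality $\Lambda^3s\sqrt x\le\Lambda^{-1}s^{3/2}+\Lambda^{11}x^{3/2}$. Outside a negligible event, they give

$$\int_0^sZ(-q)\,dq\ge-(\Lambda^8x)^{3/2}-C\Lambda^{-1}s^{3/2}\qquad(s\le u).$$

By Lemma 3.2 this has probability $n^{o(1)}x^{1/4}$.

The increments of $B$ before $t-u$ contribute to $J(t)$ a Gaussian term of variance at least $cu$. This term is independent of $Z$ and the other terms jointly. Given $Z$, the probability that $|J(t)|\le\Lambda^3\sqrt x$ is therefore at most $C\Lambda^3\sqrt{x/u}$. Multiply the two bounds. ∎

### 4.2 Tail of the bracket width

Let $x_0^{3/2}\le r\le\lambda_{\min}/2$. Define

$$\lambda_1^\pm=\lambda_1\pm r,\qquad\lambda^\pm_{k+1}=f(\lambda^\pm_k),\qquad s_k^\pm=\tau(\lambda_k^\pm),$$

$$\Delta_k=s_k^+\wedge T-s_k^-\wedge T,\qquad \Delta=\sum_k\Delta_k.$$

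By monotonicity, $s_k^-\le s^k\le s_k^+$. Put $k_*=\lceil TK\rceil+2$. On $\mathcal E$ we have $s_{k_*}^-=\infty$.

For fixed $Y$, $k$ and $t$, the initial levels whose $k$th spike occurs by time $t$ form an initial segment of $(0,\infty)$. The event $s_k^-\le t<s_k^+$ puts $\lambda_1$ within $r$ of the endpoint of that segment. Hence

$$\mathbb P(s_k^-\le t<s_k^+\mid Y)\le Cr.\tag{4.1}$$

**Proposition 4.2.** *Put $H(x)=rx^{-1/4}+r^2x^{-2}$. Then $\mathbb P(\mathcal E,\ \Delta>x)\le n^{o(1)}H(x)$ for all $x>0$.*

*Proof.* Let $\eta_k=\lambda_k^+-\lambda_k^-$. Then

$$\eta_1=2r,\qquad\eta_k+\Delta_k\le\eta_{k+1}\le\eta_k+e^T\Delta_k.\tag{4.2}$$

Suppose that $\mathcal E$ holds and $\Delta_k>x$, and write $s=s_k^-$. Then $x\le T$ and $Y\le Y(s)+\eta_k$ on $[0,s+x]$. So the mean of $J$ on $[s,s+x]$ is at most $\eta_k/x$. Also $J(s-)\ge0$, because $s$ is a first passage time. Therefore

$$\sup_{[s,s+x]}|J|\le\eta_k/x+\Lambda^2\sqrt{x+y_0}.\tag{4.3}$$

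**Step 1: the case $\eta_k\le x^{3/2}$.** Here $x\ge x_0$, since $\eta_k\ge2r$. Let $t$ be the point of $x\mathbb Z$ in $[s,s+x)$. By (4.3) it is $x$-critical. It also satisfies $t\ge\lambda_{\min}/(2K)\ge2u$ and $s_k^-\le t<s_k^+$.

Criticality depends only on $Y$. Combining (4.1) with Lemma 4.1 and summing over $t$ gives

$$\mathbb P(\mathcal E,\ \Delta_k>x,\ \eta_k\le x^{3/2})\le n^{o(1)}rx^{-1/4}.\tag{4.4}$$

**Step 2: the case $x^{3/2}<\eta_k\le1/2$.** Now $\eta_k/x\ge\eta_k^{1/3}\ge\max\{\sqrt x,\sqrt{x_0}\}$. So (4.3) gives $|J(s)|\le z:=3\Lambda^2\eta_k/x$. The last point $t\le s$ of $y_0\mathbb Z$ then satisfies

$$|J(t)|\le2z,\qquad|Y(t)-\lambda_k^-|\le2zy_0.\tag{4.5}$$

Let $S=s_{k-1}^+\wedge T$, with $S=0$ if $k=1$. This is a stopping time for $\mathcal F_q=\sigma(\xi,\lambda_1,B|_{[0,q]})$, and $\eta_k$ and $\lambda_k^-$ are $\mathcal F_S$-measurable. For $k\ge2$ we have $Y\le\lambda_{k-1}^+\le\lambda_k^--1/2$ on $[0,S]$. For $k=1$ we have $\lambda_1^-\ge\lambda_{\min}/2$. In both cases $t\ge S+c/K$.

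Given $\mathcal F_S$, the pair $(Y(t),J(t))$ at a fixed $t>S$ is Gaussian, with random part

$$\sigma\int_S^t\big(G(t,q),\partial_tG(t,q)\big)\,dB(q).$$

Its covariance determinant is at least $c(t-S)^4$, so its density is at most $CK^2$ when $t\ge S+c/K$. Sum the probability of (4.5) over the $O(1/y_0)$ possible values of $t$. The conditional probability of this case is at most $CK^2z^2\le\Lambda^6\eta_k^2/x^2$. The same bound is trivial when $\eta_k>1/2$.

**Step 3: iteration over spikes.** Absorbing $\mathbb P(\mathcal E^c)$, we have shown that for $x\le T$,

$$\mathbb P(\Delta_k>x)\le n^{o(1)}rx^{-1/4}+\Lambda^6\,\mathbb E\min\{1,\eta_k^2/x^2\}.$$

Let $R_k=\sup_{x>0}\mathbb P(\eta_k>x)/H(x)$, so that $R_1\le4$. For $r\le x\le T$,

$$\mathbb E\min\{1,\eta_k^2/x^2\}\le\frac{r^2}{x^2}+\frac{R_k}{x^2}\int_r^x2yH(y)\,dy\le(1+C\Lambda R_k)H(x).$$

For $x<r$ we have $H(x)\ge1$, and always $\Delta_k\le T$. With (4.2), these bounds give

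$$R_{k+1}\le\Lambda^8(1+R_k)+n^{o(1)},$$

uniformly in $k$. Since $k_*\log\Lambda=o(\Lambda)$, we obtain $R_{k_*}\le n^{o(1)}$. Finally, $\Delta\le\eta_{k_*}$ on $\mathcal E$. ∎

### 4.3 The numerical spikes lie in the bracket

Put $\omega_m=(1-h)^{-m}$ and $Y^h_m=h\sum_{p<m}\omega_{p+1}(I^h_p-1)$.

**Lemma 4.3.** *Let $\delta=r/(6k_*)$ and assume $\delta\ge\Lambda h$. If $\mathcal E$ holds and $\max_m|Y_m^h-Y(t_m)|\le\delta$, then $s_k^-\le\hat s^k\le s_k^+$ for every $k$.*

*Proof.* Between resets, $\omega_m(v_m^h-1)$ has the same increments as $Y^h_m$. So $\hat s^k$ is the first grid time at which $Y^h\ge\hat\lambda_k$, where

$$\hat\lambda_1=\lambda_1,\qquad\hat\lambda_{k+1}=Y_m^h+\omega_m\quad\text{if }\hat s^k=t_m.$$

If $\hat s^k=\infty$, set $\hat\lambda_{k+1}=\hat\lambda_k+e^T$.

The overshoot $Y^h_m-\hat\lambda_k$ is at most $2\delta+Kh\le3\delta$, and $|\omega_m-e^{t_m}|\le Ch\le\delta$. Since $Y$ moves by at most $\delta$ in one step,

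$$|\hat\lambda_{k+1}-\hat\lambda_k-e^{\hat s^k\wedge T}|\le4\delta,\qquad\tau(\hat\lambda_k-\delta)\le\hat s^k\le\tau(\hat\lambda_k+2\delta).$$

Let $r_k=r-4(k-1)\delta$, which is at least $2\delta$ for $k\le k_*$. Suppose $\lambda_k^-+r_k\le\hat\lambda_k\le\lambda_k^+-r_k$, as is true for $k=1$. The second relation gives $s_k^-\le\hat s^k\le s_k^+$. The first then gives the hypothesis for $k+1$. At $k=k_*$ all three times are infinite. ∎

**Lemma 4.4 (Subthreshold error).** *Suppose the numerical presynaptic trains have at most $k_*$ spikes each and root-mean-square error $\mathcal D$. Then $Y_m^h-Y(t_m)$ is Gaussian, with mean $O(h)$ and variance at most $C(\mathcal D^2+K^2h^2)$.*

*Proof.* Solving the linear recursion represents $Y^h_m$ as in (3.2), with $N_i^h$ in place of $N_i$. The kernel is

$$h\sum_{p'<p<m}\omega_{p+1}(1-\gamma h)^{p-p'-1}\qquad\text{for }q\in(t_{p'},t_{p'+1}].$$

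It differs from $G(t_m,q)$ by $O(h)$, and the deterministic part differs from $Y_0(t_m)$ by $O(h)$. The function $G(t,\cdot)$ is Lipschitz and vanishes on $[t,\infty]$. Hence the coefficient of $\xi_i$ in $Y_m^h-Y(t_m)$ is at most $Cn^{-1/2}(D_i+hk_*)$ in absolute value. The Brownian term has variance $O(h^2)$. ∎

### 4.4 Propagation across feedforward layers

**Proposition 4.5.** *Let $0<\beta_0<3/2$ and $n^{-C}\le h\le n^{-\beta_0+o(1)}$. For each $\ell\le L$ and $\theta>0$, the following hold whp for the EM scheme:*

- *$\mathcal D_\ell\le n^{-\beta_\ell+\theta}$;*
- *at most $n^{1-\beta_{\ell-1}+\theta}$ neurons of layer $\ell$ have the wrong count at time $T$;*
- *every numerical count in layer $\ell$ is at most $k_*$.*

*Proof.* We use induction on $\ell$, with $\mathcal D_0=0$. Fix $0<\alpha<\beta_{\ell-1}$ and put $r=n^{-\alpha}$. Condition on preceding layers that are regular and satisfy the induction hypothesis with a sufficiently small $\theta$. Since $\beta_{\ell-1}\le\beta_0$, Lemma 4.4 and a union bound give

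$$\max_m|Y^h_m-Y(t_m)|\le n^{-\alpha}/(6k_*)\quad\text{outside a negligible event}.\tag{4.6}$$

By Lemma 4.3, whp all $n$ neurons are bracketed. This proves the third claim. By (4.1) with $t=T$, the expected number of wrong counts is at most $Cnk_*r$. Markov's inequality, with $\alpha$ close to $\beta_{\ell-1}$, gives the second claim.

For the first claim, note that $D\le\Delta$ for a bracketed neuron. Set

$$x_*=\begin{cases}Tk_*,&\alpha\le1,\\ n^\theta\max\{(nr)^4,\ \sqrt n\,r\},&\alpha>1.\end{cases}$$

Whp every neuron has $\Delta\le x_*$. In the first case this holds on $\mathcal E$. In the second it follows from Proposition 4.2, since $nH(x_*)\le2n^{-\theta/4}$. Integrating the tail bound gives

$$\mathbb E[\Delta^2;\ \mathcal E,\ \Delta\le x_*]\le n^{o(1)}\big(rx_*^{7/4}+r^2\big).$$

Apart from a factor at most $n^{7\theta/4+o(1)}$, the term $rx_*^{7/4}$ equals

$$n^{-\alpha}\ \ (\alpha\le1),\qquad n^{7-8\alpha}\ \ (1<\alpha\le\tfrac76),\qquad n^{7/8-11\alpha/4}\ \ (\alpha\ge\tfrac76).$$

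Each of these is at most $n^{-2F(\alpha)}$, and so is $r^2$. Markov's inequality gives $\mathcal D_\ell\le n^{-F(\alpha)+\theta}$ whp. Since $F$ is continuous and $\theta$ is arbitrary, letting $\alpha\uparrow\beta_{\ell-1}$ closes the induction. ∎

## 5 Lower bounds for every grid method

### 5.1 A second network with the same grid data

Keep the weights, the initial data and the Brownian grid values, and resample the Brownian bridges. We call the resulting exact network the *twin* and mark its variables with a tilde.

Given the data available to a grid method, the two networks are independent and identically distributed. For any pseudometric $d$ on spike trains, Jensen's inequality and the triangle inequality give

$$\mathbb P\big(d(\hat N,N)\le z\big)^2\le\mathbb P\big(d(N,\tilde N)\le2z\big).\tag{5.1}$$

It therefore suffices to separate the two exact networks.

They have the same EM approximation. In the setting of Proposition 4.5, apply (4.6) and Lemma 3.5 to both. For every $\alpha<\beta_{\ell-1}$, whp the preceding layers are such that a neuron of layer $\ell$ satisfies

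$$\|Y-\tilde Y\|\le n^{-\alpha}\quad\text{outside a negligible event}.\tag{5.2}$$

### 5.2 Small peaks above the running maximum

Put $u_0=u/(2L)$, and let $x_0\le x\le u_0$ and $t\in[T-u,T-2x]$. A path $y$ has a *peak at $t$ with margin $d\ge0$* if:

- **(P1)** $y(t)$ lies in the middle half of $[\lambda_{\min},\lambda_{\max}]$;
- **(P2)** $y\le y(t)+x^{3/2}$ on $[0,t]\cup[t+x,t+2x]$, and $y\le y(t)+x^{3/2}-d$ on $[0,t-u_0]$;
- **(P3)** $\max_{[t,t+x]}y\ge y(t)+4x^{3/2}$.

The next lemma is the lower-bound counterpart of Lemma 4.1.

**Lemma 5.1.** *The path $Y$ has a peak at $t$ with margin $u^{7/4}$ with probability at least $n^{-o(1)}x^{3/4}$.*

*Proof.* **Step 1: the window around $t$.** Take $Z$ and $\varsigma$ from Lemma 3.6. Let $A_1$ be the event that

$$\varsigma\int_0^sZ(-q)\,dq\ge-\tfrac12x^{3/2}+2\Lambda^{-1}s^{3/2}\quad(s\le u),\qquad Z(-u)\ge0,$$

$$\varsigma\int_0^{x/2}Z\ge5x^{3/2},\qquad\varsigma\int_0^sZ\le-2x^{3/2}\quad(x\le s\le2x).$$

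The two events on the first line are increasing in the backward increments of $Z$. By Harris's inequality and Lemma 3.2, their intersection has probability at least $n^{-o(1)}x^{1/4}$. The second line is independent of the first. It has probability at least $c$, by scaling and the full support of Wiener measure.

**Step 2: the earlier history.** Write $M=M^{\rm in}+M^{\rm out}$. Here $M^{\rm in}$ contains the increments of $B$ in $(t-u,T]$, and the terms $\xi_iN_i$ of those presynaptic neurons that fire in $(t-u,T]$. Then $M^{\rm out}$ is independent of $Z$ and constant on $[t-u,T]$.

By regularity, the quantity $V((0,T])$ for $M^{\rm in}$ is at most $CK^2u$. So $\|M^{\rm in}\|\le\Lambda^2\sqrt u$ outside a negligible event. By (R1), $M^{\rm in}$ is constant on $[t-1/(2K),\,t-u]$.

Put $\kappa=\Lambda^{2/5}$. Let $A_2$ be the event that

$$\|M^{\rm out}\|\le C_1,\qquad|M^{\rm out}(t-s)-M^{\rm out}(t)|\le\kappa\sqrt s\quad(u\le s\le t).$$

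Apply (3.4) at the $O(\log\Lambda)$ dyadic scales between $u$ and $T$, noting that $\kappa^2/K=\Lambda^{2/15}$. This gives $\mathbb P(A_2)\ge1/2$ for large $C_1$.

On $A_1\cap A_2$, outside a negligible event, we have $\|J\|\le C$ and

$$\int_0^s\big(J(t-q)-J(t)\big)\,dq\ge-x^{3/2}+\Lambda^{-1}s^{3/2}\qquad(s\le u),\tag{5.3}$$

$$J(t-s)-J(t)\ge-C_2\kappa\sqrt s\qquad(u\le s\le t),\tag{5.4}$$

$$\int_0^{x/2}\big(J(t+q)-J(t)\big)\,dq\ge4x^{3/2},\qquad\int_0^s\big(J(t+q)-J(t)\big)\,dq\le-x^{3/2}\quad(x\le s\le2x).\tag{5.5}$$

Indeed, (5.3) and (5.5) follow from Lemma 3.6, and so does $J(t-u)-J(t)\ge-\sqrt u$. For (5.4), apply (3.1) between $t-s$ and $t-u$. The increment of $M^{\rm in}$ there is zero if $s\le1/(2K)$, and is at most $2\Lambda^2\sqrt u\le\sqrt s$ otherwise.

**Step 3: fixing height and velocity.** Divide the bounded ranges of $J(t)$ and $Y(t)$ into $O(x^{-1/2})$ and $O(1)$ intervals respectively. By the pigeonhole principle there are bounded deterministic numbers $j_*,y_*$ and a set $A_3$ of paths, of probability at least $n^{-o(1)}x^{3/4}$, on which:

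- $\|J\|\le C$ and (5.3)–(5.5) hold;
- $0\le J(t)-j_*\le\sqrt x$;
- $Y(t)+y_*$ lies in the middle half of $[\lambda_{\min},\lambda_{\max}]$.

Choose a constant $q_0\in(0,T/2)$ such that $|Y|\le\lambda_{\min}/2$ on $[0,q_0]$ for all these paths. Define a deterministic function $X$ on $[q_0,T]$ by

$$X(t)=y_*,\qquad X'(q)=-j_*+2C_2\kappa\Big(\sqrt{(t-q)_+}-\tfrac12\sqrt u\Big)_+.$$

Then $X(q_0)<0<X'(q_0)$, and both are $O(\kappa)$. Extend $X$ to $[0,q_0]$ by

$$X(q_0z)=X(q_0)(3z^2-2z^3)+q_0X'(q_0)(z^3-z^2)\le0,\qquad 0\le z\le1.$$

We check that $Y+X$ has the required peak whenever $Y\in A_3$. Condition (P1) is immediate. Condition (P3) and the forward part of (P2) follow from (5.5). By (5.3),

$$(Y+X)(t-s)\le(Y+X)(t)+x^{3/2}-\Lambda^{-1}s^{3/2}\qquad(s\le u),$$

and $\Lambda^{-1}u_0^{3/2}\ge u^{7/4}$. By (5.4), $Y+X$ is nondecreasing on $[q_0,t-u]$. On $[0,q_0]$ it is at most $\lambda_{\min}/2$. This proves the rest of (P2).

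Finally, $X'$ is Lipschitz, $X(0)=X'(0)=0$, and $\|X''\|_{L^2}^2\le C\kappa^2\log(1/u)=o(\Lambda)$. By (3.3) and (G2), $\mathbb P(Y\in A_3+X)\ge n^{-o(1)}x^{3/4}$. ∎

### 5.3 From a voltage perturbation to a delayed spike

We give each layer its own short time window. Put $T_\ell=T-2(L-\ell+1)u_0$, so that $T_1=T-u$ and $T_{L+1}=T$.

A neuron of layer $\ell$ is *$x$-split* if, for some $t\in T_\ell+x\mathbb N_0$ with $t+x\le T_\ell+u_0$,

$$s^1\wedge\tilde s^1\in(t,t+x]\qquad\text{and}\qquad s^1\vee\tilde s^1>t+2x.\tag{5.6}$$

To produce splits, we need a direction of the noise that raises one path in the window and leaves the other in place.

**Definition 5.2.** Fix the inputs of layer $\ell$ in both networks. A *separating direction of size $\rho$* is a unit Cameron–Martin direction of $(\xi,B,\tilde B)$ that adds $\phi$ to $Y$ and $\tilde\phi$ to $\tilde Y$, where

$$\|\phi\|\le Cu^2,\qquad\phi=0\ \text{ on }[T_\ell-u_0,T],\qquad\tilde\phi\ge\rho\ \text{ on }[T_\ell,T].$$

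The roles of the two networks may be exchanged.

**Lemma 5.3.** *Let both inputs be regular and let $x_0\le x\le u_0$. Suppose there is a separating direction of size $\rho$, and that $\|Y-\tilde Y\|\le x^{3/2}$ outside a negligible event. Then the neuron is $x$-split with probability at least $n^{-o(1)}\rho\,x^{-1/4}$.*

*Proof.* Fix one of the times $t$ allowed in (5.6). By (G3), write $Y=Y^\perp+\zeta\phi$ and $\tilde Y=\tilde Y^\perp+\zeta\tilde\phi$. The function $\zeta\phi$ vanishes on $[t-u_0,T]$. Outside the negligible event $|\zeta|>\Lambda$, it is bounded by $u^{7/4}/2$. By Lemma 5.1, $Y^\perp$ has a peak with margin $u^{7/4}/2$ with probability at least $n^{-o(1)}x^{3/4}$.

Let $P$ and $\tilde P$ be the maxima of $Y$ and $\tilde Y$ on $[t,t+x]$. Given $(Y^\perp,\tilde Y^\perp)$, the value $P$ is fixed, while $\tilde P$ increases with $\zeta$ at rate at least $\rho$. The event $|P-\tilde P|<\rho/2$ thus confines $\zeta$ to an interval of length at most one. Its conditional probability is below $1/2$.

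After removing negligible events, the following hold together with probability at least $n^{-o(1)}x^{3/4}$: the path $Y$ has a peak with margin $0$, the event $\mathcal E$ occurs, $\|Y-\tilde Y\|\le x^{3/2}$, and $|P-\tilde P|\ge\rho/2$.

On this event, $P$ and $\tilde P$ lie in $[\lambda_{\min},\lambda_{\max}]$ and are at least $Y(t)+3x^{3/2}$. Both paths are at most $Y(t)+2x^{3/2}$ on $[0,t]\cup[t+x,t+2x]$. So (5.6) holds whenever $\lambda_1$ falls strictly between $P$ and $\tilde P$. This has conditional probability at least $c\rho$.

The events (5.6) are disjoint for different $t$, and there are at least $u_0/(2x)$ of them. Summing proves the lemma. ∎

### 5.4 From delayed spikes to a voltage perturbation

**Lemma 5.4.**

1. *Every layer has a separating direction of size $ch$, with $\phi\equiv0$ and $\tilde\phi(t)\ge cht-Ch^2$ on $[0,T]$.*
2. *Suppose both outputs of layer $\ell<L$ are regular and at least $p\ge1$ of its neurons are $x$-split. Then layer $\ell+1$ has a separating direction of size $cu^2x\sqrt{p/n}$.*

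*Proof.* (1) Shift only the resampled bridges, by

$$\psi(q)=\sqrt{3/T}\,(q-t_m)(t_{m+1}-q)/h\qquad(t_m\le q\le t_{m+1}).$$

This is a unit direction. Its mean on each step is $c_1h$, for a constant $c_1>0$. Integration by parts in (3.2) gives

$$\tilde\phi(t)=-\sigma\int_0^t\partial_qG(t,q)\psi(q)\,dq=\sigma c_1h\,G(t,0)+O(h^2),$$

and $G(t,0)\ge ct$.

(2) Exchanging the networks if necessary, choose a set $\mathcal S$ of $\lceil pu^4/2\rceil$ split neurons whose first spike times satisfy $s_i<\tilde s_i$. All these times exceed $T-u$. By (R1), there are no second spikes.

Subtract $|\mathcal S|^{-1/2}$ from $\xi_i$ for each $i\in\mathcal S$. This unit shift adds

$$-\frac{w}{\sqrt{n|\mathcal S|}}\sum_{i\in\mathcal S}G(t,s_i)\tag{5.7}$$

to $Y(t)$. It adds the same expression with $\tilde s_i$ to $\tilde Y(t)$.

We next cancel (5.7) on $[T_\ell+u_0,T]=[T_{\ell+1}-u_0,T]$. For $q\le t$,

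$$G(t,q)=e^{\gamma q}\big(G(t,0)-G(q,0)\big).$$

On that interval, (5.7) is therefore a linear combination of $1$ and $G(t,0)$, with coefficients $O(\sqrt{|\mathcal S|/n})=O(u^2)$. The functions $e^{\gamma q}$ and $e^{\gamma q}G(q,0)$ are linearly independent on $[0,T/2]$. So a shift of $B$ of norm $O(u^2)$, with derivative supported in $[0,T/2]$, cancels this combination. Apply that shift to both $B$ and $\tilde B$. Splitting it into its grid and bridge parts shows that this multiplies its norm by at most $\sqrt2$.

The combined direction has norm $1+o(1)$, and its $\phi$ is as required. For $t\ge T_{\ell+1}$,

$$\tilde\phi(t)=\frac{w}{\sqrt{n|\mathcal S|}}\sum_{i\in\mathcal S}\big(G(t,s_i)-G(t,\tilde s_i)\big)\ge\frac{wx}{2}\sqrt{|\mathcal S|/n}.$$

Here we used $\tilde s_i\wedge t\ge s_i+x$, and $\partial_qG(t,q)\le-1/2$ for $t-u\le q<t$. Normalizing the direction completes the proof. ∎

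### 5.5 Proofs of the main results

*Proof of Theorem 2.1.* The law of a first-layer neuron does not depend on $n$ or $L$, and the other neurons supply only independent randomness. We may therefore take $L=1$ and $n=\lceil1/h\rceil$.

For the upper bound, take $r=n^{-\alpha}$ with $3a/2<\alpha<1$, and $x=h^a$. Then $\eta_1=2r\le x^{3/2}$. By (4.6), Lemma 4.3 and (4.4), the probability is at most $n^{o(1)}rh^{-a/4}$. Let $\alpha\uparrow1$.

For the lower bound, take $x=3h^a$. By (5.2) and Lemmas 5.3 and 5.4(1), the neuron is $x$-split with probability at least $h^{1-a/4+o(1)}$. On that event, any proposed first spike time has error greater than $h^a$ in at least one of the two networks. The two errors have the same law. ∎

*Proof of Theorem 2.2.* The upper bound is Proposition 4.5. By (5.1), it remains to show that whp the root-mean-square distance between the two networks in layer $\ell$ is at least $n^{-\beta_\ell-\theta}$, for every $\theta>0$.

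**The case $\beta\le7/6$.** We also prove by induction that, for every $\theta>0$, whp layer $\ell$ has a separating direction of size $n^{-\beta_{\ell-1}-\theta}$. For $\ell=1$ this is Lemma 5.4(1). Assume it for layer $\ell$, write $\alpha=\beta_{\ell-1}$, and take $\theta$ small. Given the preceding layers, the neurons split independently.

- If $\alpha<1$, take $x=u_0$. By (5.2) and Lemma 5.3, each neuron splits with probability at least $n^{-\alpha-\theta-o(1)}$. Whp at least $p=n^{1-\alpha-2\theta}$ neurons split.
- If $1\le\alpha\le7/6$, take $x=n^{-4(\alpha-1)-8\theta}$. Since $6(\alpha-1)+12\theta<\alpha$, the bound (5.2) supplies the hypothesis of Lemma 5.3. Each neuron splits with probability at least $n^{-1+\theta-o(1)}$. Whp at least $p=1$ neuron splits.

In both cases $x\sqrt{p/n}\ge n^{-F(\alpha)-8\theta}$. Each split neuron has $\int_0^T|N-\tilde N|\,dt\ge x$, so $x\sqrt{p/n}$ is a lower bound on the distance. Lemma 5.4(2) gives the separating direction for the next layer. Since $\theta$ is arbitrary, the induction closes.

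**The case $\beta>7/6$.** Here $\beta_\ell=\beta$. The Gaussian variable $Y(T/2)$ has bounded mean and variance at least $c$. With probability at least $c$, therefore, $\lambda_{\min}/K\le s^1\le T/2$.

Use the coordinate $\zeta$ of the direction in Lemma 5.4(1). It is independent of $(Y,\tilde Y^\perp,\lambda_1)$, and $\tilde\phi(s^1)\ge ch/K$ on this event. With conditional probability at least $1/2$, we get $|\tilde Y(s^1)-\lambda_1|\ge ch/(2K)$.

Outside a negligible event $\tilde Y$ is $K$-Lipschitz, so $|s^1-\tilde s^1\wedge T|\ge ch/(2K^2)$. Whp a positive fraction of the neurons satisfy this. The distance is then at least $n^{-\beta-o(1)}$. ∎

*Proof of Theorem 2.3.* The map $F$ is strictly increasing, satisfies $F(\alpha)\le\alpha$, and obeys

$$\tfrac76-F(\alpha)=4\big(\tfrac76-\alpha\big)\qquad(1\le\alpha\le\tfrac76).$$

Its $(L-1)$th iterate sends $\beta_L^*$ to $1$. Hence $\beta_{L-1}-1$ has the same sign as $\beta-\beta_L^*$.

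If $\beta>\beta_L^*$, apply Proposition 4.5 with $\beta_0=\min\{\beta,4/3\}$. Every $\beta_{\ell-1}$ with $\ell\le L$ exceeds $1$. Whp each layer has fewer than one wrong count, and so has none.

If $\beta<\beta_L^*$, the preceding proof shows that whp at least $n^{1-\beta_{L-1}-2\theta}$ neurons of layer $L$ are $u_0$-split. Since $T_L+2u_0=T$, each of them fires in one network and stays silent on $[0,T]$ in the other. Apply (5.1) with $d$ equal to the number of differing terminal counts in layer $L$. The upper bound for EM is Proposition 4.5. ∎

## 6 Discussion

Correct spike counts in one layer do not protect the next. For example, take $h=n^{-11/10}$. Whp every first-layer count is correct, while $n^{1/10+o(1)}$ second-layer counts are wrong. Spike-time interpolation from the grid data cannot prevent this.

For $\beta\le1$, Theorem 2.2 gives $\mathcal D_\ell=h^{2^{-\ell}+o(1)}$ in probability, so the order halves at each layer. For $7/6\le\beta<3/2$, the order is one at every fixed depth. Neither statement conflicts with the matched bound of [1], whose constants depend on the width.

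**Scope.** We determine exponents only. The subpolynomial factors in the proofs are large, and the critical case $\beta=\beta_L^*$ is not decided. The lower bounds concern pathwise accuracy and say nothing about weak error.

**Other weight ensembles.** The experiments in [1] use the same $n^{-1/2}$ scaling with Bernoulli excitatory and inhibitory weights. Our proofs use centered Gaussian weights and do not cover that ensemble.

**Richer information.** Methods that refine the grid near threshold, or that also observe integrals of the Brownian path, are not grid methods in our sense. Their optimal cost in wide networks remains open.

## Appendix. Proof of Proposition 3.4

By Lemmas 3.1 and 3.5, whp all output spike trains have spacing at least $1/K$. The same lemmas give $\mathbb E\,N(T)^4\le C$. Chebyshev's inequality now yields (R1).

For (R2), put $\mu(Q)=\mathbb E[N(Q);\mathcal E]$ for $Q=(s,s']$. Spike $k$ can fall in $Q$ only if $\lambda_k$ lies between $\max_{[0,s]}Y$ and $\max_{[0,s']}Y$. By Lemma 3.1,

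$$\mathbb E[N(Q)\mid Y]\le C(1+\|J\|)\,|Q|\sup_Q|J|.\tag{A.1}$$

In particular, $\mu(Q)\le C|Q|$.

**Step 1: slow crossings.** Fix $t$ and $Q\subset[t-u,t+u]\cap[0,T]$. Put $u_1=\Lambda^{-24}$ and $z_1=4\Lambda^{-10}$. If $t\le u_1$, there is no spike in $Q$ on $\mathcal E$, and we take $\bar\nu_t=0$. So let $t>u_1$.

On $\mathcal E$, the velocity differs from $J(t)$ by at most $z_1/2$ throughout $[t-u_1,t+u]$. If $J(t)\le-z_1$, there is no spike in $Q$. By (A.1), the event $|J(t)|<z_1$ contributes at most $CKz_1|Q|\le\Lambda^{-9}|Q|$ to $\mu(Q)$.

**Step 2: fast crossings.** On $\mathcal E\cap\{J(t)\ge z_1\}$, the path $Y$ increases on $[t-u_1,t+u]$, and at most one spike occurs there. Hence

$$N(Q)=\mathbf 1\{Y(s)<\lambda\le Y(s')\},$$

where $\lambda$ is the first of the levels $\lambda_k$ not reached by time $t-u_1$.

Take the unit direction that adds to $J$ a symmetric tent function on $[t-u_1,t-u_1/2]$. By (3.3), the tent has area $\kappa_1\ge cu_1^{3/2}$. By (G3), $Y=Y^\perp+\kappa_1\zeta$ on $[t-u,t+u]$, and $\zeta$ is independent of $(Y^\perp,\lambda)$.

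Let $A$ be the event that $z_1\le J(t)\le K$ and $|J-J(t)|\le2\Lambda^2\sqrt u$ on $[t-u,t+u]$. It is determined by $Y^\perp$, and it differs from $\mathcal E\cap\{J(t)\ge z_1\}$ by a negligible event. Let $\pi$ be the density of $\kappa_1\zeta$. Then

$$\mathbb P\big(A,\ Y(s)<\lambda\le Y(s')\big)=\mathbb E\Big[\mathbf 1_A\int_Q\pi\big(\lambda-Y^\perp(q)\big)J(q)\,dq\Big].$$

On $A$, the integrand differs from its value at $q=t$ by at most

$$C\big(\kappa_1^{-2}K^2u+\kappa_1^{-1}\Lambda^2\sqrt u\big)\le C\Lambda^{-12}.$$

Define $\bar\nu_t=\mathbb E[\mathbf 1_A\,\pi(\lambda-Y^\perp(t))J(t)]$. Steps 1 and 2 give

$$\big|\mu(Q)-\bar\nu_t|Q|\big|\le2\Lambda^{-9}|Q|+n^{-2}.\tag{A.2}$$

Taking $|Q|=u$ shows that $\bar\nu_t\le C$.

**Step 3: concentration.** For $|Q|\le3u$, the variables $N(Q)\mathbf 1_{\mathcal E}$ of the $n$ neurons are independent Bernoulli variables with mean at most $C|Q|$. Let $\nu^{\rm out}$ be the empirical spike measure of the output. Outside a negligible event, Bernstein's inequality gives

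$$|\nu^{\rm out}(Q)-\mu(Q)|\le\Lambda\sqrt{|Q|/n}+\Lambda^2/n\le\Lambda^{-9}|Q|+2\Lambda^{11}/n$$

simultaneously for all such intervals with endpoints in $n^{-1}\mathbb Z\cup\{T\}$. Monotonicity extends the bound to all intervals of length at most $2u$, with an extra error $O(1/n)$. Together with (A.2), this proves (R2). ∎

## References

1. X. Dou, F. Chen, K. K. Lin and Z.-C. Xiao, *Numerical analysis for leaky-integrate-fire networks under Euler–Maruyama*, arXiv:2603.10854 (2026).
2. D. Hansel, G. Mato, C. Meunier and L. Neltner, *On numerical simulations of integrate-and-fire neural networks*, Neural Comput. 10 (1998), 467–483.
3. A. Morrison, S. Straube, H. E. Plesser and M. Diesmann, *Exact subthreshold integration with continuous spike times in discrete-time neural network simulations*, Neural Comput. 19 (2007), 47–79.
4. B. Cessac and T. Viéville, *On dynamics of integrate-and-fire neural networks with conductance based synapses*, arXiv:0709.4370.
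5. S. Amari, *A method of statistical neurodynamics*, Kybernetik 14 (1974).
6. C. van Vreeswijk and H. Sompolinsky, *Chaotic balanced state in a model of cortical circuits*, Neural Comput. 10 (1998).
7. J. Jonasson, J. E. Steif and O. Zeitouni, *Noise sensitivity and stability of deep neural networks for binary classification*, Stochastic Process. Appl. 165 (2023).
8. M. Monteforte and F. Wolf, *Dynamic flux tubes form reservoirs of stability in neuronal circuits*, Phys. Rev. X 2 (2012), 041007.
9. M. Puelma Touzel and F. Wolf, *Statistical mechanics of phase-space partitioning in large-scale spiking neuron circuits*, arXiv:1703.05205.
10. F. Aurzada and T. Simon, *Persistence probabilities & exponents*, arXiv:1203.6554.
11. J. Bertoin, *Reflecting a Langevin process at an absorbing boundary*, Ann. Probab. 35 (2007).
12. C. Godrèche and J.-M. Luck, *Record statistics of integrated random walks and the random acceleration process*, arXiv:2109.05582.
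13. F. Aurzada and S. Dereich, *Universality of the asymptotics of the one-sided exit problem for integrated processes*, arXiv:1008.0485.
14. R. Brette, *Dynamics of one-dimensional spiking neuron models*, J. Math. Biol. 48 (2004).
15. T. Müller-Gronbach and L. Yaroslavtseva, *Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise*, arXiv:2010.00915.
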